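\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage,float,cite,enumerate}
\usepackage{algorithm,algpseudocode}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Noise Padding for Solving Doubly-Noisy Linear Systems:\\
Nearly Dimension-Free Backward Error under Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system $Ax=b$ with $m$ equations and $n$ unknowns is doubly-noisy when $A$ and $b$ are known only through noisy measurements. We study how accurately it can be solved from $N$ repeated measurements, assuming that the exact system is consistent and that the noise columns are independent, identically distributed, centered Gaussian vectors. We propose a greedy Kaczmarz method that pads the data with columns of pure noise and then removes them by halves. Suppose that the noise entries have variance at most $\sigma^2$, and that either the noise covariance is known or $N\ge c\log^3(2n)$. Then, with probability at least $3/4$ and with no condition on $A$, the output $x$ satisfies every exact equation to within $c\sigma\log^3(2n)\sqrt{\log(2m)/N}\sqrt{1+\|x\|_2^2}$. A convex variant gives the corresponding bound in an arbitrary norm, and for $n\ge m$ this bound is minimax optimal up to the factor $\log^3(2n)$. On an explicit family of systems, greedy Kaczmarz with signal averaging, least squares and total least squares all fail with $n^{1/2-o(1)}$ times as many measurements as the new method needs.
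\end{abstract}

\section{Introduction}

Many reconstruction problems lead to a consistent linear system
\begin{equation}\label{eq:sys}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
whose coefficients have to be measured along with its right-hand side. We write $\hat x=A^\dagger b$. The data are $N$ noisy copies $A^j=A+E^j$ and $b^j=b+\varepsilon^j$, with averages $\bar A$ and $\bar b$. In this introduction the noise entries are independent $\cN(0,\sigma^2)$ variables and $\sigma$ is known.

For a single copy, Bergou et al.\ \cite{bergou24} showed that the randomized Kaczmarz (RK) method \cite{kaczmarz,sv} approaches $\hat x$ up to a horizon governed by the smallest singular value of the noisy matrix. Zhang, Zeng and Zhang \cite{zzz} proposed to shrink the horizon by running the relaxed greedy randomized Kaczmarz method on $\bar Ax\approx\bar b$, and called this RGRK with signal averaging (RGRK-SA). To express their rate in terms of $A$, they make $\|\bar A-A\|$ smaller than $\sigma_{\min}(A)$. In our setting their condition reads $N>2mn\sigma^2/\sigma_{\min}^2(A)$. A sharp estimate of $\|\bar A-A\|$ improves it, for $m\ge n$, to
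\begin{equation}\label{eq:weyl}
N\gtrsim m\sigma^2/\sigma_{\min}^2(A).
\end{equation}

This leaves open how many measurements are really needed. \emph{Checking} a proposed solution takes few of them. Consider the row-wise backward error
\[
\eta_\infty(x)=\frac{\|Ax-b\|_\infty}{\sqrt{1+\|x\|^2}}.
\]
For a fixed $x$, the averaged data determine $\eta_\infty(x)$ to within about $\sigma\sqrt{\log(2m)/N}$, whatever $A$ and $n$ are. \emph{Finding} a solution appears to be harder, because an $x$ computed from the data can fit the noise. Uniformly in $x$, the averaged data determine $\eta_\infty(x)$ only to within the length of a noise row, which is of order at least $\sigma\sqrt{n/N}$.

We prove that finding needs only polylogarithmically more measurements than checking. For every consistent system, our greedy Kaczmarz method with noise padding (GK-NP) returns, with probability at least $3/4$, a vector $x$ with
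\begin{equation}\label{eq:main}
\eta_\infty(x)\le c\log^3(2n)\cdot\sigma\sqrt{\frac{\log(2m)}{N}}.
\end{equation}
If $A$ has full column rank, put $\mu_\infty(A)=\min_{\|u\|=1}\|Au\|_\infty$. It follows that $\|x-\hat x\|\le\alpha\sqrt{1+\|\hat x\|^2}$, for a given $\alpha\in(0,1]$, as soon as
\begin{equation}\label{eq:count}
N\ge c\log^6(2n)\log(2m)\cdot\frac{\sigma^2}{\alpha^2\mu_\infty^2(A)}.
\end{equation}
The quantity $\mu_\infty(A)$ is the one that controls the rate of the greedy Kaczmarz method on exact systems \cite{nutini}, and $\sigma_{\min}^2(A)/m\le\mu_\infty^2(A)\le\sigma_{\min}^2(A)$. For fixed $\alpha$ and up to logarithms, (\ref{eq:count}) is therefore never worse than (\ref{eq:weyl}), and it can be better by a factor of $m$. It asks only that the \emph{entries} of $\bar A-A$ be small compared with $\mu_\infty(A)$.

\subsection{Contributions}
All results below concern consistent systems with Gaussian noise as in Assumption \ref{as}.
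\begin{enumerate}[(i)]
\item We introduce GK-NP and prove (\ref{eq:main}) and (\ref{eq:count}) (see Theorem \ref{th:max}). The noise may be correlated across equations. Its covariance need not be known when $N\ge c\log^3(2n)$.
\item We replace the greedy step by a convex program and obtain the same result in any norm on $\R^m$ (see Theorem \ref{th:norm}). The backward error is at most $c\log^3(2n)$ times the size of a single column of averaged noise. For white noise, one output achieves this in all symmetric norms at once (see Corollary \ref{cor:sym}).
\item We show that the bound in (ii) is minimax optimal up to $\log^3(2n)$ in every norm when $n\ge m$. For a given value of $\mu_\infty(A)$, the count (\ref{eq:count}) is worst-case optimal up to logarithms, even among methods that know $A$ exactly (see Theorem \ref{th:low}). We also give systems with unit rows on which GK-NP succeeds with $N=\sigma^2n^{1+o(1)}$, while RGRK-SA, least squares, Chebyshev fitting and total least squares fail up to $N=\sigma^2n^{3/2-o(1)}$ (see Theorem \ref{th:sep}).
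\end{enumerate}

\subsection{Organization}
Section \ref{sec:rel} reviews earlier work and fixes notation. Section \ref{sec:gk} describes GK-NP and proves its error bound. Section \ref{sec:norm} treats general norms. Section \ref{sec:low} contains the lower bounds and the comparison with RGRK-SA, and Section \ref{sec:con} concludes.

\section{The related work}\label{sec:rel}

\subsection{The greedy methods}
Projection onto the most violated equation goes back to Agmon \cite{agmon} and to Motzkin and Schoenberg \cite{ms}. Lemma \ref{lem:cor} applies their Fej\'er monotonicity argument to matrices. Nutini et al.\ \cite{nutini} stated the rate of the greedy rule in terms of $\mu_\infty(A)$, and Bai and Wu \cite{bw} introduced the relaxed greedy rule. When only $b$ is noisy, horizons were obtained in \cite{needell} for RK and in \cite{hn} for the greedy rule. For doubly-noisy systems, the analysis of \cite{bergou24} was refined in \cite{bergou25} and extended to block, extended and sketch-and-project methods by Gan and Wu \cite{gw}. These bounds allow arbitrary noise, but they depend on the conditioning of the noisy matrix. The model with repeated measurements is taken from \cite{zzz}, where the measured rows are normalized and the noise need not be Gaussian.

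\subsection{The denoising techniques}
The classical treatment of noise in $A$ is total least squares (TLS) \cite{gvl}. Its accuracy is usually studied through singular value gaps, and \cite{cz} gives sharp bounds of that kind. The closest result to (\ref{eq:main}) that we know is due to Rosenbaum and Tsybakov \cite{rt}. If $b$ is exact and the entries of the matrix error are at most $\delta$ in absolute value, their matrix uncertainty selector satisfies $\|Ax-b\|_\infty\le2\delta\|x\|_1$. For Gaussian noise, (\ref{eq:main}) has the Euclidean norm in place of $\|x\|_1$. Up to logarithms, this gains a factor $\sqrt n$ when $x$ is dense.

Several of our tools are borrowed. Artificial variables that are exchangeable with irrelevant ones are used to control variable selection in \cite{wbs,bc}. We use exchangeability with the \emph{solution}, and we use it for estimation. Extracting pure noise from differences of repeated measurements is the $(\pm)$ reference of signal averaging \cite{schimmel}. Splitting one Gaussian observation into independent ones is also known \cite{ry}. The functional in Section \ref{sec:norm} is the $\ell$-norm of Banach space theory \cite{pisier}.

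\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{2,\infty}$ for the largest Euclidean norm of a row of $X$. Projections are orthogonal, and $P_V$ is the projection onto $V$. The letter $g$ denotes a standard Gaussian vector independent of everything else. The letter $c$ denotes a positive absolute constant that may change from line to line.

For a norm $\|\cdot\|_\star$ on $\R^m$, set
\[
\eta_\star(x)=\frac{\|Ax-b\|_\star}{\sqrt{1+\|x\|^2}},\qquad \mu_\star(A)=\min_{\|u\|=1}\|Au\|_\star .
\]
Thus $\eta_\star(x)$ is the size, as an operator from $\|\cdot\|$ to $\|\cdot\|_\star$, of the smallest perturbation of $[A,b]$ that makes $x$ an exact solution \cite{rg}. Since $\mu_\star(A)\|x-\hat x\|\le\eta_\star(x)\big(\sqrt{1+\|\hat x\|^2}+\|x-\hat x\|\big)$, for $\mu_\star(A)>0$ we have
\begin{equation}\label{eq:fwd}
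\eta_\star(x)\le\delta\le\frac{\mu_\star(A)}2\quad\Longrightarrow\quad\|x-\hat x\|\le\frac{2\delta}{\mu_\star(A)}\sqrt{1+\|\hat x\|^2}.
\end{equation}

We use two elementary estimates. First, the expected maximum of $k$ centered sub-Gaussian variables with variance proxy $s^2$ is at most $s\sqrt{2\log k}$, whether or not they are independent. Second, for every matrix $B\ne0$ and every $a>0$,
\begin{equation}\label{eq:ball}
\Prob\big(\|Bg\|^2\le a\|B\|_F^2\big)\le\sqrt{ea}.
\end{equation}
This follows from Markov's inequality and $\E e^{-s\|Bg\|^2}\le(1+2s\|B\|_F^2)^{-1/2}$ with $s=1/(2a\|B\|_F^2)$.

\section{The GK-NP method for doubly-noisy linear systems}\label{sec:gk}

\begin{assumption}\label{as}
\begin{enumerate}[(i)]
\item The exact system (\ref{eq:sys}) is consistent.
\item The $N(n+1)$ columns of the matrices $[E^j,\varepsilon^j]$, $j=1,\ldots,N$, are independent copies of $\xi\sim\cN(0,\Omega)$, where $\Omega\neq0$ is an arbitrary $m\times m$ covariance matrix.
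\item Either $\Omega$ is known, or $N\ge c_0\log^3(2n)$ for a sufficiently large absolute constant $c_0$.
\end{enumerate}
\end{assumption}

Put $C=[A,-b]$ and $C^j=[A^j,-b^j]$, and let $z$ be the unit vector in the direction of $(\hat x,1)$, so that $Cz=0$. We look for a vector $v$ for which $\|Cv\|_\infty/\|v\|$ is small.

The method rests on the fact that $C^jz$ is pure noise. Suppose that we append $p-1$ further columns of pure noise to the data. Then $z$ and the new coordinates span a $p$-dimensional space, and rotating this space does not change the law of the data. A method that commutes with rotations must treat $z$ as a uniformly random direction in it. We start with $p$ much larger than $n$ and work with about $p$ vectors at once, so that the noise which one equation can contribute is shared among all of them. We then delete half of the added coordinates, correct the vectors with fresh data, and repeat.

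Let $h$ be the smallest positive integer with $2^{h-1}\ge10^6h^3n$, and set
\[
J=h-1,\qquad p_t=2^{J-t}\quad(0\le t\le J),\qquad\beta=\frac1{100h},\qquad\gamma=\frac1{10^6h^3},\qquad D=n+p_0 .
\]
Then $2\le h\le c\log(2n)$, $n\le\gamma p_0$ and $p_0\le ch^3n$. We work in $\R^D$, extending $C$ and $z$ by zeros. Let $P_t$ be the projection onto the first $n+p_t$ coordinates. Thus $P_0=I$, the range of $P_J$ is the original space $\R^{n+1}$, and $CP_t=C$.

\begin{lemma}\label{lem:data}
Under Assumption \ref{as}, one can form from the measurements matrices
\[
Y_t=C+\Xi_tP_t\in\R^{m\times D},\qquad t=0,\ldots,J,
\]
where all columns of $\Xi_0,\ldots,\Xi_J$ are independent $\cN(0,\tau\Omega)$ vectors and $1/N\le\tau\le4h/N$.
\end{lemma}

\begin{proof}
If $\Omega$ is known, let $\tau=h/N$. Draw $m\times(n+1)$ matrices $W_0,\ldots,W_J$ with independent $\cN(0,\tau\Omega)$ columns, and let $\bar W$ be their average. The matrices $[\bar A,-\bar b]+W_t-\bar W$ are jointly Gaussian with mean $[A,-b]$. Corresponding columns of the $s$-th and $t$-th matrices have cross-covariance $(1/N+\tau\delta_{st}-\tau/h)\Omega=\delta_{st}\tau\Omega$, and different columns are uncorrelated. Append $p_t-1$ simulated noise columns to the $t$-th matrix.

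If $\Omega$ is unknown, let $k=\lfloor N/(2h)\rfloor$ and $\tau=1/k$, and average $h$ disjoint groups of $k$ measurements. Split the remaining measurements into disjoint pairs. Each pair gives $n+1$ noise columns, namely those of $(C^j-C^{j'})/\sqrt{2k}$. Fewer than $2p_0\le ch^3n$ noise columns are needed, so Assumption \ref{as}(iii) provides enough pairs.
\end{proof}

For the rest of this section, $\|\cdot\|_\star$ is the maximum norm and $\sigma^2$ is a given upper bound on $\max_i\Omega_{ii}$. Algorithm \ref{al:out} is the outer loop. Its correction step, Algorithm \ref{al:in}, is the under-relaxed greedy Kaczmarz method for $Yv=0$. It is restricted to a subspace and applied to all columns of a matrix together.

\begin{algorithm}[H]
\caption{The GK-NP method}\label{al:out}
\begin{algorithmic}[1]
\State \textbf{Input}: $Y_0,\ldots,Y_J$ and $\tau$ from Lemma \ref{lem:data}
\State set $F_0=I_D$
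\For{$t=0,\ldots,J$}
\State set $K_t=\textsc{Correct}(F_t,Y_t,p_t)$
\State let $H_t$ be the singular value decomposition of $K_t$ truncated to rank at most $p_t$
\State if $t<J$, set $F_{t+1}=P_{t+1}H_tP_{t+1}$
\EndFor
\State let $t_*$ be the first $t$ with $\|P_JH_t\|_F^2\ge\gamma p_t$, or $t_*=J$ if there is none
\State draw $g\sim\cN(0,I_D)$ and set $v=P_JH_{t_*}g$
\State if $v_{n+1}=0$, replace it by $\|v\|\,\|y'\|_\star/(\|y\|_\star+\|y'\|_\star)$, where $y=Y_0e_{n+1}$ and $y'=Y_0e_{n+2}$\label{line:fix}
\State \textbf{Output}: $x=(v_1,\ldots,v_n)/v_{n+1}$, or $x=0$ if $v=0$
\end{algorithmic}
\end{algorithm}

If singular values are tied at the cut, the truncation keeps a uniformly random subspace, of the required dimension, of the tied singular subspace. In all cases $H_t=QK_t=K_tQ'$ for some projections $Q$ and $Q'$.

\begin{algorithm}[H]
\caption{The greedy correction $\textsc{Correct}(F,Y,p)$}\label{al:in}
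\begin{algorithmic}[1]
\State set $V=\range F$ and $y_i=P_VY^Te_i$ for $i=1,\ldots,m$
\State set $K^{(0)}=F$, $\omega=1/h$ and $M=\lceil\max_i\|y_i\|^2/(\tau\sigma^2)\rceil$
\For{$k=0,\ldots,M-1$}
\State let $i$ be the first index that maximizes $\|y_i^TK^{(k)}\|$; leave the loop if the maximum is $0$
\State set $K^{(k+1)}=K^{(k)}-\omega\,y_iy_i^TK^{(k)}/\|y_i\|^2$
\EndFor
\State \textbf{Output}: the first iterate that minimizes $\|YK^{(k)}\|_{2,\infty}$ subject to $\|K^{(k)}-F\|_F\le2\beta\sqrt p$
\end{algorithmic}
\end{algorithm}

Put $L=2\log(2m)$. We measure residual matrices $X\in\R^{m\times D}$ and the noise level by
\begin{equation}\label{eq:rhomax}
\rho_p(X)=\min\{1,\sqrt{L/p}\}\,\|X\|_{2,\infty},\qquad\nu=\sigma\sqrt L .
\end{equation}
The next two lemmas contain everything that the main proof uses about the seminorms $\rho_p$ and about the correction step.

\begin{lemma}\label{lem:gauge}
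There are numbers $\lambda_p\ge1$, $p=2,4,8,\ldots$, with $\prod_p\lambda_p\le e^4$, such that the following hold whenever $p$ is a power of two.
\begin{enumerate}[(i)]
\item $\rho_p(XR)\le\rho_p(X)\|R\|$ for every $R\in\R^{D\times D}$. In particular, $\rho_p(XO)=\rho_p(X)$ for orthogonal $O$.
\item If $p\ge2$, $Z$ is a projection of rank $p$, and $Z'$ projects onto a uniformly random $p/2$-dimensional subspace of $\range Z$, then $\E\rho_{p/2}(XZ')\le\lambda_p\rho_p(X)$.
\item If $\rank X\le p$, then $\E\|Xg\|_\star\le\sqrt p\,\rho_p(X)$.
\item If $P$ is a projection of rank at most $2p$ and $\Xi$ has independent $\cN(0,\Omega)$ columns, then $\E\rho_p(\Xi P)\le3\nu$. Moreover, $\E\|\xi\|_\star\le\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is immediate. For $p\le L$ it gives (ii) with $\lambda_p=1$. Let $p>L$. For a unit vector $u\in\range Z$, the variable $\|Z'u\|^2$ has the $\mathrm{Beta}(p/4,p/4)$ law. A $\mathrm{Beta}(a,a')$ variable is sub-Gaussian with variance proxy $1/(4(a+a'+1))$ \cite{ma}, which here is at most $1/(2p)$. Applying this to the normalized nonzero rows of $XZ$ gives
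\[
\E\|XZ'\|_{2,\infty}^2\le\Big(\frac12+\sqrt{L/p}\Big)\|X\|_{2,\infty}^2 .
\]
Hence (ii) holds with $\lambda_p=\exp(\sqrt{L/p})\ge(1+2\sqrt{L/p})^{1/2}$. The sum of $\sqrt{L/p}$ over the powers of two $p>L$ is at most $(1-2^{-1/2})^{-1}<4$.

For (iii), the estimate for maxima gives $\E\|Xg\|_\infty\le\sqrt L\,\|X\|_{2,\infty}$. Projecting $g$ onto the row space of $X$ gives $\E\|Xg\|_\infty\le\sqrt p\,\|X\|_{2,\infty}$.

For (iv), the norm of the $i$-th row of $\Xi P$ is distributed as $\Omega_{ii}^{1/2}\|Pg\|$. It has mean at most $\sigma\sqrt{2p}$ and, by Gaussian concentration, variance proxy at most $\sigma^2$. So $\E\|\Xi P\|_{2,\infty}\le\sigma(\sqrt{2p}+\sqrt L)$, and $\E\rho_p(\Xi P)\le(\sqrt2+1)\nu$. The bound on $\E\|\xi\|_\infty$ is again the estimate for maxima.
\end{proof}

\begin{lemma}\label{lem:cor}
Let $\|F\|\le1$ and $K=\textsc{Correct}(F,Y,p)$. Then the following hold.
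\begin{enumerate}[(i)]
\item $\range K\subset\range F$, $\|K\|\le1$ and $\|K-F\|_F\le2\beta\sqrt p$.
\item $\|KP\|_F\le\|FP\|_F$ for every projection $P$.
\item If $Z$ is a projection with $\|F-FZ\|_F\le\beta\sqrt p$, then
\[
\rho_p(YK)\le(1-1/h)^{-1}\rho_p(YFZ)+\sqrt\tau\,\nu .
\]
\item $\textsc{Correct}(OFO^T,YO^T,p)=OKO^T$ for every orthogonal $O$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each step multiplies the iterate on the left by a contraction that preserves $V$. Together with the output rule, this proves (i) and (ii). The substitution in (iv) replaces $y_i$ by $Oy_i$ and leaves every norm in Algorithm \ref{al:in} unchanged, which proves (iv).

For (iii), put $K^*=FZ$, $R^*=\|YK^*\|_{2,\infty}$ and $R_k=\|YK^{(k)}\|_{2,\infty}$. The ranges of $K^*$ and $K^{(k)}$ lie in $V$, so the $i$-th rows of $YK^*$ and $YK^{(k)}$ are $y_i^TK^*$ and $y_i^TK^{(k)}$. Call $k$ \emph{good} if
\[
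R_k\le\max\{R^*/(1-\omega),\ \sigma\sqrt{\tau p}\}.
\]
If $M=0$, then $R_0=0$ and $k=0$ is good. If $k<M$ is not good, then $R_k-R^*\ge\omega R_k$, and for the selected index $i$ we obtain
\begin{align*}
\|K^{(k+1)}-K^*\|_F^2
&\le\|K^{(k)}-K^*\|_F^2-\frac{2\omega R_k(R_k-R^*)-\omega^2R_k^2}{\|y_i\|^2}\\
&\le\|K^{(k)}-K^*\|_F^2-\frac{\omega^2R_k^2}{\|y_i\|^2}
\le\|K^{(k)}-K^*\|_F^2-\frac{\omega^2p}{M}.
\end{align*}
Since $\|F-K^*\|_F^2\le\beta^2p<\omega^2p$, some $k$ is good. The distance to $K^*$ does not increase before the first good $k$. That iterate is therefore within $2\beta\sqrt p$ of $F$, and it competes in the output rule. Multiplying its bound by $\min\{1,\sqrt{L/p}\}$ gives (iii).
\end{proof}

We now turn to the deletion step. Let $\Pi=P_J-zz^T$ and $Z_t=P_t-\Pi$. The projection $Z_t$ has rank $p_t$, and its range is spanned by $z$ and the $p_t-1$ remaining noise coordinates. In particular, $CZ_t=0$. By Lemma \ref{lem:cor}(i), by Lemma \ref{lem:cor}(ii) with $P=I-P_t$, and by induction, each $B\in\{F_t,K_t,H_t\}$ satisfies $\|B\|\le1$ and $B=P_tBP_t$. Define
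\begin{align*}
u_t&=\frac{\|F_t\Pi\|_F^2}{p_t}, & d_t&=\frac{\|(H_t-I)Z_t\|_F}{\sqrt{p_t}}, & q_t&=\rho_{p_t}(CH_t),\\
w_t&=\frac{\|\Pi H_t\|_F^2}{p_t}, & d'_t&=\frac{\|(F_t-I)Z_t\|_F}{\sqrt{p_t}}, & q'_t&=\rho_{p_t}(CF_tZ_t).
\end{align*}
Here $u_t$ and $w_t$ measure mass outside $\range Z_t$, the quantity $d_t$ measures how far this subspace has been moved, and $q_t$ is the residual in the exact system. Initially $u_0=n/p_0\le\gamma$ and $d'_0=q'_0=0$. Let $\cG_t$ be the $\sigma$-field generated by the scalars $(u_s,w_s,d_s,q_s)$, $s\le t$.

\begin{lemma}\label{lem:half}
For $0\le t<J$,
\[
\E[u_{t+1}\mid\cG_t]\le u_t+2w_t,\qquad
\E[d'_{t+1}\mid\cG_t]\le d_t,\qquad
\E[q'_{t+1}\mid\cG_t]\le\lambda_{p_t}q_t .
\]
\end{lemma}

\begin{proof}
Let $\mathcal O_t$ be the group of orthogonal matrices that fix the orthogonal complement of $\range Z_t$ pointwise, and let $O\in\mathcal O_t$. Then $CO=CO^T=C$. For $s\le t$ we have $\range Z_t\subset\range Z_s$, so $O$ commutes with $\Pi$, $Z_s$ and $P_s$. Therefore
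\[
(Y_sO^T)_{s\le t}=(C+\Xi_sO^TP_s)_{s\le t}
\]
has the same law as $(Y_s)_{s\le t}$. We have $OF_0O^T=F_0$. The correction step commutes with conjugation by $O$, by Lemma \ref{lem:cor}(iv). So does the deletion step up to stage $t$, and so does the truncation step in law. By induction, $(OF_sO^T,OH_sO^T)_{s\le t}$ has the same law as $(F_s,H_s)_{s\le t}$. The scalars that generate $\cG_t$ are unchanged by this conjugation. Hence, for every measurable $f\ge0$,
\begin{equation}\label{eq:haar}
\E[f(H_t)\mid\cG_t]=\E\Big[\int_{\mathcal O_t}f(OH_tO^T)\,dO\;\Big|\;\cG_t\Big],
\end{equation}
where $dO$ is the Haar probability measure. Under this measure, $Z'=O^TZ_{t+1}O$ projects onto a uniformly random $p_t/2$-dimensional subspace of $\range Z_t$, and its mean is $Z_t/2$.

Since $P_{t+1}=\Pi+Z_{t+1}$, we have
\[
\|F_{t+1}\Pi\|_F^2=\|\Pi H_t\Pi\|_F^2+\|Z_{t+1}H_t\Pi\|_F^2 .
\]
The first term is at most $p_tw_t$. In the second, (\ref{eq:haar}) lets us replace $Z_{t+1}$ by $Z'$. The Haar average is $\frac12\|Z_tH_t\Pi\|_F^2\le\frac12\|K_t\Pi\|_F^2\le\frac12p_tu_t$, by Lemma \ref{lem:cor}(ii). Dividing by $p_{t+1}=p_t/2$ proves the first inequality.

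Next, $(F_{t+1}-I)Z_{t+1}=P_{t+1}(H_t-I)Z_{t+1}$, and the Haar average of $\|(H_t-I)Z'\|_F^2$ is $p_{t+1}d_t^2$. The second inequality follows from (\ref{eq:haar}) and Jensen's inequality.

Finally, $CF_{t+1}Z_{t+1}=CH_tZ_{t+1}$, and $\rho_{p_{t+1}}(COH_tO^TZ_{t+1})=\rho_{p_{t+1}}(CH_tZ')$. The third inequality follows from (\ref{eq:haar}) and Lemma \ref{lem:gauge}(ii).
\end{proof}

We can now bound the error of GK-NP.

\begin{theorem}\label{th:max}
Let Assumption \ref{as} hold with $\max_i\Omega_{ii}\le\sigma^2$, and let $x$ be generated by Algorithms \ref{al:out} and \ref{al:in}. Then, with probability at least $3/4$,
\[
\|Ax-b\|_\infty\le\delta\sqrt{1+\|x\|^2},\qquad\text{where}\quad\delta=c\log^3(2n)\,\sigma\sqrt{\frac{\log(2m)}N}.
\]
If $\delta\le\mu_\infty(A)/2$, then on the same event $\|x-\hat x\|\le2\delta\mu_\infty(A)^{-1}\sqrt{1+\|\hat x\|^2}$.
\end{theorem}

\begin{proof}
\emph{Step 1: one stage.} Let $V_t=\range F_t$ and $\zeta_t=\rho_{p_t}(\Xi_tP_{V_t})$. We have $\dim V_0=D\le2p_0$ and, because of the truncation, $\dim V_t\le p_{t-1}=2p_t$ for $t\ge1$. The subspace $V_t$ is determined by the earlier stages, and $\Xi_t$ is independent of them. Lemma \ref{lem:gauge}(iv) therefore gives
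\begin{equation}\label{eq:zeta}
\E[\zeta_t\mid\cG_{t-1}]\le3\sqrt\tau\,\nu ,
\end{equation}
where $\cG_{-1}$ is trivial. If $B$ is any contraction with range in $V_t$, even one that depends on $\Xi_t$, then $(Y_t-C)B=\Xi_tP_{V_t}B$. By Lemma \ref{lem:gauge}(i),
\begin{equation}\label{eq:unif}
|\rho_{p_t}(Y_tB)-\rho_{p_t}(CB)|\le\zeta_t .
\end{equation}

Suppose that $u_t\le\beta^2$. Then $\|F_t-F_tZ_t\|_F=\|F_t\Pi\|_F\le\beta\sqrt{p_t}$, so Lemma \ref{lem:cor}(iii) applies with $Z=Z_t$. We use (\ref{eq:unif}) for $B=K_t$ and for $B=F_tZ_t$. Since $H_t=K_tQ'$ and $(1-1/h)^{-1}\le2$, we obtain
\begin{equation}\label{eq:q}
q_t\le\rho_{p_t}(CK_t)\le(1-1/h)^{-1}q'_t+3\zeta_t+\sqrt\tau\,\nu .
\end{equation}
The matrix $K_tZ_t$ has rank at most $p_t$. By the Eckart--Young theorem and Lemma \ref{lem:cor}(ii), $\|K_t-H_t\|_F\le\|K_t\Pi\|_F\le\beta\sqrt{p_t}$. With Lemma \ref{lem:cor}(i), this gives
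\begin{equation}\label{eq:d}
d_t\le d'_t+3\beta .
\end{equation}

\emph{Step 2: all stages.} Suppose that $S_t\ge0$ is $\cG_t$-measurable, that $\E S_0\le a$, and that $\E[S_{t+1}\mid\cG_t]\le\Lambda_tS_t+a$ with constants $\Lambda_t\ge1$. Then $S_t/\prod_{s<t}\Lambda_s+(J-t)a$ is a nonnegative supermartingale. The maximal inequality gives
\begin{equation}\label{eq:ville}
\Prob\Big(\max_{t\le J}S_t>r\Big)\le\frac{ha}{r}\prod_{t<J}\Lambda_t\qquad(r>0).
\end{equation}
Let $I_t$ be the indicator that $u_s\le\beta^2$ for all $s\le t$. Let $I'_t$ be the indicator that $w_s<\gamma$ for all $s<t$. Both sequences are nonincreasing, and $I_t$ and $I'_{t+1}$ are $\cG_t$-measurable.

By Lemma \ref{lem:half}, the estimate (\ref{eq:ville}) applies to $S_t=u_tI'_t$ with $\Lambda_t=1$ and $a=2\gamma$. Hence
\begin{equation}\label{eq:e1}
\Prob\Big(\max_tu_tI'_t>\beta^2\Big)\le\frac{2\gamma h}{\beta^2}=0.02 .
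\end{equation}
By Lemma \ref{lem:half} and (\ref{eq:d}), it applies to $S_t=d_tI_t$ with $\Lambda_t=1$ and $a=3\beta$. Hence
\begin{equation}\label{eq:e2}
\Prob\big(d_JI_J>1/2\big)\le6\beta h=0.06 .
\end{equation}
By Lemma \ref{lem:half}, (\ref{eq:zeta}) and (\ref{eq:q}), it applies to $S_t=q_tI_t$ with $\Lambda_t=(1-1/h)^{-1}\lambda_{p_t}$ and $a=10\sqrt\tau\,\nu$. Here $\prod_{t<J}\Lambda_t\le e^5$, so
\begin{equation}\label{eq:e3}
\Prob\Big(\max_tq_tI_t>200e^5h\sqrt\tau\,\nu\Big)\le0.05 .
\end{equation}

\emph{Step 3: the selected stage.} Assume that none of the events in (\ref{eq:e1})--(\ref{eq:e3}) occurs. For $s<t_*$ we have $w_s\le\|P_JH_s\|_F^2/p_s<\gamma$. So $I'_t=1$ for all $t\le t_*$, and consequently $I_{t_*}=1$. If $t_*=J$, then $Z_J=zz^T$ gives $\|H_Jz-z\|=d_J\le1/2$, and so $\|P_JH_J\|_F^2\ge1/4\ge\gamma p_J$. In every case,
\begin{equation}\label{eq:stop}
\|P_JH_{t_*}\|_F^2\ge\gamma p_{t_*},\qquad q_{t_*}\le200e^5h\sqrt\tau\,\nu .
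\end{equation}

\emph{Step 4: the output.} Condition on the stages, and assume (\ref{eq:stop}). The vector $v=P_JH_{t_*}g$ satisfies $Cv=CH_{t_*}g$. By Lemma \ref{lem:gauge}(iii) and Markov's inequality, $\|Cv\|_\star\le20\sqrt{p_{t_*}}\,q_{t_*}$ except with probability $0.05$. By (\ref{eq:ball}), $\|v\|^2\ge10^{-3}\gamma p_{t_*}$ except with probability $0.053$. When both hold,
\[
\frac{\|Cv\|_\star}{\|v\|}\le\frac{ch\sqrt\tau\,\nu}{\sqrt\gamma}\le\frac{ch^3\nu}{\sqrt N}.
\]
Line \ref{line:fix} increases this ratio by at most
\[
\frac{\|y'\|_\star\|b\|_\star}{\|y\|_\star+\|y'\|_\star}\le\|y'\|_\star+\|y+b\|_\star .
\]
Both $y'$ and $y+b$ have the law $\cN(0,\tau\Omega)$. So $y'\ne0$ almost surely, and the right-hand side is at most $200\sqrt\tau\,\nu$ except with probability $0.01$. The six failure probabilities add up to $0.243$. Since $\eta_\star(x)=\|Cv\|_\star/\|v\|$, we have proved that
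\begin{equation}\label{eq:final}
\Prob\Big(\eta_\star(x)\le c\log^3(2n)\,\frac{\nu}{\sqrt N}\Big)\ge\frac34 .
\end{equation}
The theorem follows from (\ref{eq:rhomax}) and (\ref{eq:fwd}).
\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item The first bound needs no assumption on the shape, rank or singular values of $A$. It is a backward error bound, and it does not control $\|x\|$ when $\mu_\infty(A)$ is small.
\item Stage $t$ takes $O(N\|C\|_{2,\infty}^2/\sigma^2+p_t+\log m)$ greedy steps in expectation. Each is a rank-one update with cost $O(mD+D^2)$. The stage also needs a bounded number of matrix products and singular value decompositions. The expected cost is therefore polynomial in $m$, $n$, $N$ and $\|C\|_{2,\infty}/\sigma$. The constants are large and have not been tuned, and we make no claim about practical speed.
\end{enumerate}
\end{remark}

\section{The noise padding method in a general norm}\label{sec:norm}

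The proof of (\ref{eq:final}) used the maximum norm only through Lemmas \ref{lem:gauge} and \ref{lem:cor}. Now let $\|\cdot\|_\star$ be any norm on $\R^m$, and replace (\ref{eq:rhomax}) by
\begin{equation}\label{eq:rhogen}
\rho_p(X)=\Big(\frac1p\,\E\|Xg\|_\star^2\Big)^{1/2},\qquad\nu=\big(\E\|\xi\|_\star^2\big)^{1/2}.
\end{equation}
The correction step becomes a pair of convex programs.

\begin{algorithm}[H]
\caption{The convex correction $\textsc{Correct}(F,Y,p)$}\label{al:cvx}
\begin{algorithmic}[1]
\State set $\mathcal B=\{B\in\R^{D\times D}\mid\range B\subset\range F,\ \|B\|\le1\}$
\State compute $\varrho=\min\{\rho_p(YB)\mid B\in\mathcal B,\ \|B-F\|_F\le\beta\sqrt p\}$
\State \textbf{Output}: the point $K$ of $\mathcal K=\{B\in\mathcal B\mid\rho_p(YB)\le\varrho\}$ nearest to $F$ in the Frobenius norm
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:norm}
Let Assumption \ref{as} hold, let $\|\cdot\|_\star$ be any norm on $\R^m$, and let $x$ be generated by Algorithms \ref{al:out} and \ref{al:cvx}. Then, with probability at least $3/4$,
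\[
\|Ax-b\|_\star\le\delta\sqrt{1+\|x\|^2},\qquad\text{where}\quad\delta=c\log^3(2n)\sqrt{\frac{\E\|\xi\|_\star^2}{N}}.
\]
If $\delta\le\mu_\star(A)/2$, then on the same event $\|x-\hat x\|\le2\delta\mu_\star(A)^{-1}\sqrt{1+\|\hat x\|^2}$.
\end{theorem}

\begin{proof}
We first verify Lemma \ref{lem:gauge} for the seminorms (\ref{eq:rhogen}), with $\lambda_p=1$. If $\|R\|\le1$, then $g$ has the law of $Rg+(I-RR^T)^{1/2}g'$, where $g'$ is an independent copy of $g$. Jensen's inequality in $g'$ gives (i). In (ii), the laws of $Z'g$ and $Zg$ are both rotation invariant in $\range Z$, with mean squared lengths $p/2$ and $p$. Hence
\[
\E\|XZ'g\|_\star^2=\tfrac12\,\E\|XZg\|_\star^2 ,
\]
so $\E\rho_{p/2}(XZ')^2=\rho_p(XZ)^2\le\rho_p(X)^2$. Part (iii) and the bound $\E\|\xi\|_\star\le\nu$ follow from the Cauchy--Schwarz inequality. Given $g$, the vector $\Xi Pg$ has the law of $\|Pg\|\xi$. So $\E\rho_p(\Xi P)^2\le2\nu^2$, which proves (iv).

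We next verify Lemma \ref{lem:cor} for Algorithm \ref{al:cvx}. The set $\mathcal K$ is compact and convex, and it contains a point within $\beta\sqrt p$ of $F$. This gives (i). For a projection $P$, we have $K-KP\in\mathcal K$ by Lemma \ref{lem:gauge}(i). The optimality condition for the nearest point gives $\langle F-K,KP\rangle\ge0$ in the Frobenius inner product. Thus $\|KP\|_F^2\le\langle FP,KP\rangle$, which implies (ii). In (iii), the matrix $FZ$ is feasible in the definition of $\varrho$, so $\rho_p(YK)\le\rho_p(YFZ)$. The substitution in (iv) leaves $\varrho$ unchanged and replaces $\mathcal K$ by $O\mathcal KO^T$. The nearest point is unique, so (iv) holds.

Lemma \ref{lem:half} and the proof of (\ref{eq:final}) now apply without change, and (\ref{eq:fwd}) gives the last assertion.
\end{proof}

\begin{remark}
If $A$ were known, a minimizer of $\|Ax-\bar b\|_\star$ would satisfy $\|Ax-b\|_\star\le2\|\bar b-b\|_\star$, and the right-hand side has root mean square $2\nu/\sqrt N$. Theorem \ref{th:norm} shows that this guarantee survives when every column of $A$ is as noisy as $b$. The price is the factor $c\log^3(2n)\sqrt{1+\|x\|^2}$. As with a known matrix, a bound based on the residual can be pessimistic for a particular system. We do not claim that the method improves on TLS for every $A$.
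\end{remark}

A norm on $\R^m$ is called symmetric if it is invariant under permutations and sign changes of the coordinates. For white noise, such a norm need not be chosen in advance.

\begin{corollary}\label{cor:sym}
Let Assumption \ref{as} hold with $\Omega=\sigma^2I$. For a suitable choice of $\|\cdot\|_\star$, the following holds with probability at least $3/4$. The output $x$ in Theorem \ref{th:norm} satisfies
\[
\|Ax-b\|_{\rm s}\le c\log^3(2n)\,\frac{\sigma\,\E\|g\|_{\rm s}}{\sqrt N}\sqrt{1+\|x\|^2}
\]
simultaneously for all symmetric norms $\|\cdot\|_{\rm s}$ on $\R^m$.
\end{corollary}

\begin{proof}
Let $\|r\|_{(k)}$ be the sum of the $k$ largest absolute entries of $r$. Put $\kappa_k=\E\|g\|_{(k)}\ge k\sqrt{2/\pi}$ and $\|r\|_\star=\max_k\|r\|_{(k)}/\kappa_k$. The norm $\|\cdot\|_{(k)}$ is $\sqrt k$-Lipschitz, so Gaussian concentration gives $\Prob(\|g\|_\star>1+a)\le\sum_{k\ge1}e^{-a^2k/\pi}$. Hence $\E\|g\|_\star^2\le c$. Let $g^*$ be the decreasing rearrangement of $(|g_i|)$, so that $\|\E g^*\|_{(k)}=\kappa_k$. Ky Fan's dominance theorem \cite{hj} states that an inequality between two vectors which holds in all the norms $\|\cdot\|_{(k)}$ holds in every symmetric norm. Therefore $\|r\|_{\rm s}\le\|r\|_\star\|\E g^*\|_{\rm s}\le\|r\|_\star\E\|g\|_{\rm s}$. Apply this to $r=Ax-b$.
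\end{proof}

\section{Lower bounds and comparisons}\label{sec:low}

\subsection{The necessary number of measurements}
A \emph{method} here is any measurable, possibly randomized, function of the measurements, and it may use $\Omega$. We rely on two standard facts about a centered Gaussian vector $\xi$ and a norm $\|\cdot\|_\star$. Anderson's inequality \cite{anderson} states that $\Prob(\|y+\xi\|_\star\le r)\le\Prob(\|\xi\|_\star\le r)$ for all $y$ and $r$. Also, $(\E\|\xi\|_\star^2)^{1/2}$ is at most an absolute constant times the median of $\|\xi\|_\star$ \cite[Section 3.1]{lt}.

\begin{theorem}\label{th:low}
Let the noise satisfy Assumption \ref{as}(ii).
\begin{enumerate}[(i)]
\item Let $n\ge m$, and let $\|\cdot\|_\star$ be any norm. For every method there is a consistent system on which $\eta_\star(x)\ge c\sqrt{\E\|\xi\|_\star^2/N}$ with probability at least $1/2$.
\item Let $m\ge n$, $\Omega=\sigma^2I$, $\mu>0$ and $N\ge\sigma^2/\mu^2$. There is a matrix $A$ with $\mu_\infty(A)=\mu$ that has the following property. For every method, even one that knows $A$, there is a right-hand side $b=A\hat x$ for which, with probability at least $1/2$,
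\[
\|x-\hat x\|\ge\frac{c\,\sigma}{\mu\sqrt N}\sqrt{1+\|\hat x\|^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Draw the $n+1$ columns of $C=[A,-b]$ independently from $\cN(0,\Omega/N)$. Since $n\ge m$, the columns of $A$ span $\range\Omega$ almost surely, so the system is consistent. Given the measurements, the columns of $C$ are independent Gaussian vectors with covariance $\Omega/(2N)$. Let $v$ be the unit vector in the direction of $(x,1)$. Given the measurements and $x$, the vector $Cv$ is Gaussian with covariance $\Omega/(2N)$. If $r$ is the median of $\|\xi\|_\star$, Anderson's inequality gives $\Prob(\eta_\star(x)\le r/\sqrt{2N})\le1/2$. This holds on average over $C$, and hence for some consistent system.

(ii) Let $A$ consist of $\mu\sqrt n\,I_n$ and $m-n$ zero rows, and put $s=\sigma/(\mu\sqrt N)\le1$. Draw $\hat x$ from $\cN(0,s^2I/n)$. Given the measurements, $\hat x$ is Gaussian with covariance $s^2I/(2n)$. Anderson's inequality and (\ref{eq:ball}) give $\Prob(\|x-\hat x\|^2\le s^2/200)\le\sqrt{e/100}<1/4$. Markov's inequality gives $\Prob(\|\hat x\|>2)\le1/4$. The claim follows by averaging over $\hat x$.
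\end{proof}

\subsection{Comparisons with RGRK-SA}
We finally show that the standard ways of solving the averaged system do not achieve (\ref{eq:count}). The RGRK-SA method \cite{zzz} starts from $x_0=0$. It projects $x_k$ onto the hyperplane $\bar a_i^Tx=\bar b_i$, where $i$ is drawn from the indices that satisfy
\begin{equation}\label{eq:rule}
\frac{|\bar a_i^Tx_k-\bar b_i|^2}{\|\bar a_i\|^2}\ge\theta\max_l\frac{|\bar a_l^Tx_k-\bar b_l|^2}{\|\bar a_l\|^2}+(1-\theta)\frac{\|\bar Ax_k-\bar b\|^2}{\|\bar A\|_F^2}.
\end{equation}
The TLS solution is the vector $x$ for which $(x,1)$ is a right singular vector of $[\bar A,-\bar b]$ for the smallest singular value.

Let $m=4n-3$. Let the first row of $A$ be $a_1=n^{-1/2}e_1+(1-1/n)^{1/2}e_2$, and let the other rows be $e_2,\ldots,e_n$, each taken four times. Put $\hat x=(\log n)e_1$ and $b=A\hat x$. All rows of $A$ have unit length. The only nonzero entry of $b$ is $b_1=n^{-1/2}\log n$.

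\begin{theorem}\label{th:sep}
Consider this system with $\Omega=\sigma^2I$ known, and fix $\alpha\in(0,1)$. For $n\ge3$ and $N\ge c\sigma^2\alpha^{-2}n\log^7n$, the output of GK-NP satisfies $\|x-\hat x\|\le\alpha\|\hat x\|$ with probability at least $3/4$. In contrast, let $n\to\infty$ with
\[
\sigma^2n\le N\le\sigma^2n^{3/2}/\log^3n .
\]
\begin{enumerate}[(i)]
\item With probability $1-o(1)$, all iterates of RGRK-SA satisfy $\|x_k-\hat x\|\ge(1-o(1))\|\hat x\|$, for every $\theta\in[0,1]$ and every choice of indices allowed by (\ref{eq:rule}).
\item With probability $1-o(1)$, the same bound holds for every minimizer of $\|\bar Ax-\bar b\|_q$ and every $q\in[2,\infty]$.
\item The TLS solution satisfies $\|x-\hat x\|\le\alpha\|\hat x\|$ with probability at most $\alpha+o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\|Au\|_\infty\le1$, then $|u_j|\le1$ for $j\ge2$ and $|u_1|\le2\sqrt n$. So $\mu_\infty(A)\ge(5n)^{-1/2}$, and the claim for GK-NP follows from Theorem \ref{th:max}.

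Put $s=\sigma/\sqrt N$, so that $n^{-3/2}\log^3n\le s^2\le1/n$. Write $[\bar A,-\bar b]=[A,-b]+s\Gamma$, where $\Gamma$ is standard Gaussian. We claim that, with probability $1-o(1)$,
\begin{gather}
1/2\le\|\bar a_i\|\le3\ \text{ for all }i,\qquad\|\bar Ax-\bar b\|\ge\tfrac12s\sqrt n\,\|x\|\ \text{ for all }x,\label{eq:s1}\\
\text{some }x'\text{ satisfies }\|x'\|\le1\text{ and }\|\bar Ax'-\bar b\|_\infty\le4s\sqrt{\log n}.\label{eq:s2}
\end{gather}
The bounds on $\|\bar a_i\|$ hold because every row of $\Gamma$ has norm at most $2\sqrt n$ and $\min_ia_i^T\bar a_i\ge1/2$, with probability $1-o(1)$. For the second part of (\ref{eq:s1}), project onto the orthogonal complement of $\range A$. This annihilates $[A,-b]$ and turns $\Gamma$ into a standard Gaussian matrix of size $(3n-3)\times(n+1)$. Its smallest singular value is at least $\sqrt{3n-3}-\sqrt{n+1}-a$ except with probability $e^{-a^2/2}$ \cite{ds}, and we take $a=\sqrt n/10$.

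For (\ref{eq:s2}), let $y=(0,0,\Gamma_{13},\ldots,\Gamma_{1n})$ and $x'=b_1y/(s\|y\|^2)$. Then $\bar a_1^Tx'=b_1$, so the first residual is $s\Gamma_{1,n+1}$. With probability $1-o(1)$ we have $\|y\|^2\ge n/2$ and $\|y\|_\infty\le2\sqrt{\log n}$. For large $n$ this gives
\[
\|x'\|\le\frac{\sqrt2\log n}{sn}\le1,\qquad\|x'\|_\infty\le\frac{4\log^{3/2}n}{sn^{3/2}}\le s .
\]
Given the first row of $\Gamma$, every other residual is an entry of $x'$ plus a centered Gaussian variable of variance at most $2s^2$. A union bound proves (\ref{eq:s2}).

(i) Let $\phi(\cdot)$ be the signed distance to the hyperplane selected at step $k$. The maximum in (\ref{eq:rule}) is at least the weighted average $\|\bar Ax_k-\bar b\|^2/\|\bar A\|_F^2$. So (\ref{eq:s1}) gives $|\phi(x_k)|\ge s\|x_k\|/12$. By (\ref{eq:s1}) and (\ref{eq:s2}), $|\phi(x')|\le8s\sqrt{\log n}\le1$. The projection step satisfies
\[
\|x_{k+1}-x'\|^2=\|x_k-x'\|^2-\phi(x_k)^2+2\phi(x_k)\phi(x').
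\]
The squared distance to $x'$ thus grows by at most $\phi(x')^2\le1$ in any step. It does not grow when $\|x_k\|\ge192\sqrt{\log n}$, since then $|\phi(x_k)|\ge2|\phi(x')|$. By induction, $\|x_k-x'\|\le192\sqrt{\log n}+2$ for all $k$. Hence $\sup_k\|x_k\|=o(\|\hat x\|)$.

(ii) A minimizer $x$ satisfies $m^{-1/2}\|\bar Ax-\bar b\|\le m^{-1/q}\|\bar Ax'-\bar b\|_q\le4s\sqrt{\log n}$. By (\ref{eq:s1}), $\|x\|\le16\sqrt{\log n}=o(\|\hat x\|)$.

(iii) We use the second moment method from signal detection \cite{is}. Let $Q$ project onto the span of columns $2,\ldots,n$ of $A$, and let $C_0=Q[A,-b]$. Then
\[
[A,-b]=C_0+fw^T,\qquad f=(I-Q)Ae_1,\quad w=e_1-(\log n)e_{n+1},\quad\|f\|\le n^{-1/2}.
\]
TLS is unchanged when the data are multiplied on the left by an orthogonal matrix. Its law therefore does not change if $f$ is replaced by $\|f\|\vartheta$, where $\vartheta$ is uniform on the unit sphere of $\range(I-Q)$. This space has dimension $3n-2$. Let $\vartheta'$ be an independent copy of $\vartheta$, and put $\psi=\|f\|^2\|w\|^2/s^2=o(\sqrt n)$. The likelihood ratio of the resulting mixture to the law of $C_0+s\Gamma$ has second moment
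\[
\E e^{\psi\langle\vartheta,\vartheta'\rangle}\le e^{\psi^2/(2(3n-2))}=1+o(1).
\]
The two laws are thus at total variation distance $o(1)$, and we may assume that the data are $C_0+s\Gamma$.

The matrix $C_0$ has rank $n-1$, so its kernel is a plane. This plane contains $(\hat x,1)$, and the law of the data is invariant under its rotations. The projection of the TLS singular vector onto the plane, when nonzero, therefore spans a uniformly distributed line. If $\|x-\hat x\|\le\alpha\|\hat x\|$, this line makes an angle of at most $\arcsin\alpha$ with $(\hat x,1)$. The probability of this event is at most $(2/\pi)\arcsin\alpha\le\alpha$.
\end{proof}

\section{Conclusions}\label{sec:con}

Under Assumption \ref{as}, a doubly-noisy system can be solved with a backward error that exceeds the noise in one averaged column by only a factor $c\log^3(2n)$. This holds for every matrix and in every norm, and in the maximum norm a greedy Kaczmarz method attains it. Up to logarithms, the worst-case number of repeated measurements is then determined by $\mu_\infty(A)$, as it is when $A$ is known. RGRK-SA, least squares and TLS can need polynomially more.

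The proof depends on exact consistency and on the rotation invariance of Gaussian noise. We do not know whether the bound extends to nearly consistent systems or to general sub-Gaussian noise. We also do not know whether the factor $\log^3(2n)$ can be removed.

\end{document}
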